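\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wham}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\uQ}{\underline Q}
\newcommand{\TD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title{Convex Q-Learning with Nonlinear Function Approximation:\\ Minimax Regret from Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of convex Q-learning due to Lu and Meyn assumes a linear function class and a fixed training policy, and gives no bound on performance. This paper obtains performance bounds for nonlinear classes with adaptive training. The model is an arbitrary finite Markov decision process, with discounted or average cost, observed along one trajectory of length $N$. The only structural assumption is that the optimal Q-function, of magnitude at most $B$, lies in a known family with $d$ real parameters. The minimax regret is found to be determined by the smoothness of the family in its parameters:
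(i) For analytic families, which include neural networks with tanh, softplus or GELU activations, it is $\sqrt{BN}\,(\log N)^{\Theta(d)}$.
(ii) For families with H\"older smoothness $r$ it is $(BN)^{(r+d)/(2r+d)}$, up to logarithmic factors.
(iii) A uniform approximation error $\eps$ adds $C\eps N$ to the upper bounds, with $C$ an absolute constant.
(iv) The proofs rest on a covering theorem: the image of any finite subset of $\R^d$ under a polynomial map of degree $q$ is covered by $(2qd)^{O(d)}$ half-size copies of its own convex hull. The cover can be maintained at similar cost as points are deleted.
\end{abstract}

\section{Introduction}

Q-learning \cite{wat} was designed for the tabular setting, and is now used mostly with neural networks. The working hypothesis is that the network can represent the optimal Q-function $Q^*$. This hypothesis, known as \textit{realizability}, does not ensure convergence of the usual recursion, even for a linear class \cite{bai}; see \cite{mehmey} for recent work on the obstacles.

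The linear programming approach to optimal control \cite{man,farroy} suggests working with the Bellman inequality in place of the Bellman equation. Lu and Meyn \cite{lumey} observe that if temporal differences are weighted by \textit{non-negative} eligibility vectors, then the data from a stochastic system define convex constraints on $Q$. They call the resulting program convex Q-learning (CvxQ). Their paper closes with three open directions: bounds on the performance of the policy, non-stationary training for efficient exploration, and architectures such as neural networks.

The three are treated together here. The CvxQ constraints are not convex in the weights of a network, but they remain convex in the function $Q$. They therefore hold on the convex hull of all networks that are consistent with the data. We train with the greedy policy of a function \textit{outside} this hull, called a probe, placed so that a consistent network lies midway between the probe and the hull. Convexity then bounds the temporal differences of the probe, and also makes one of the probes optimistic. The main difficulty is to show that few probes are needed. The contributions are as follows.

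\wham{i)} For a class that is polynomial of degree $q$ in $d$ parameters, $(2qd)^{O(d)}$ probes suffice for the entire run, up to one logarithmic factor (Theorem~\ref{t:cover}).

\wham{ii)} With $M$ probes the regret is of order $\sqrt{MBN}$, up to logarithmic factors and a lower order term (Proposition~\ref{t:regret}). No mixing, resets, coverage, action gap or Bellman completeness is required, and the numbers of states and inputs do not appear.

\wham{iii)} These results identify the minimax regret for analytic and for H\"older families (Theorem~\ref{t:minimax}). In particular, for any fixed network with analytic activations, realizability alone gives regret $\sqrt N$ times a power of $\log N$.

\smallskip
The results concern sample efficiency. The algorithm enumerates a grid in parameter space, and no claim of computational efficiency is made.

\wham{Comparison with existing literature.}
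Weisz, Amortila and Szepesv\'ari \cite{wei} show that under realizability alone the sample size must be exponential in $d$, even for a linear class with a simulator. Their upper bound for linear classes is exponential in the horizon. A factor exponential in $d$ is thus unavoidable, and the question is whether $d$ must also enter the exponents of $N$ and of the horizon. It does in the elementary method, which treats the greedy policies of a parameter grid as the arms of a bandit and has regret of order $N^{(d+1)/(d+2)}$. Nor can an analytic class be handled by a general result for linear classes: its Taylor approximation has about $(\log N)^d$ coefficients, and the lower bound of \cite{wei} is exponential in this number.

The standard guarantees for nonlinear classes restrict the dynamics. They assume low Bellman rank \cite{jia}, completeness together with low Bellman eluder dimension \cite{jin}, or deterministic transitions \cite{wenroy,hua}. The closest is Huang et al.\ \cite{hua}, who treat realizable polynomial networks in deterministic systems using algebraic dimension. Dong, Yang and Ma \cite{don} prove hardness for ReLU bandits and turn to local optimality. Smoothness of the class does not make the Bellman error smooth, since the minimum of just two affine functions of the parameter is already a ReLU. On the linear programming side, the error bounds of \cite{lak,sha} concern linear classes whose features are covered by those of a set of core states, and \cite{mar} concerns boundedness of data-driven programs. We know of no earlier bound of order $N^{1/2+o(1)}$ for smooth networks in stochastic models under realizability alone.

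Several tools are borrowed. Optimistic elimination by average Bellman error is from \cite{jia}. Arguments by reflection are familiar in derivative-free convex optimization \cite{nemyud}. The covering theorem uses optimal designs \cite{kw}, powers of polynomials in the manner of Barvinok \cite{bar}, and a rank argument in the manner of Alon \cite{alo}. Its two-stage construction is modeled on the composition theorem for $2$-summing operators \cite{pie}. The lower bounds use a two-state model as in \cite{jak}. The H\"older exponent is the one known for bandits whose reward is smooth in the action \cite{liu}.

\wham{Organization:} Section~\ref{s:convex} contains the model and the covering theorem, and Section~\ref{s:alg} the algorithm. Rates are derived in Section~\ref{s:rates} and applied to neural networks in Section~\ref{s:nn}. The longer proofs are in the Appendix.

\section{Convex Constraints for Nonlinear Classes}
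\label{s:convex}

Consider a Markov decision process (MDP) with finite state space $\mathsf X$, finite input space $\mathsf U$, transition matrices $P_u$, and cost $c\colon\mathsf Z\to[0,1]$, where $\mathsf Z=\mathsf X\times\mathsf U$. The learner observes $Z(k)=(X(k),U(k))$ and $c(Z(k))$, and $\cF_k$ denotes the history through $Z(k)$. For $Q\colon\mathsf Z\to\R$ write $\uQ(x)=\min_uQ(x,u)$.

For $\gamma\in(0,1]$, the optimality equation is
\begin{equation}
Q^*(z)+\eta^*=c(z)+\gamma P_u\uQ^*(x),\qquad z=(x,u).
\label{e:bell}
\end{equation}
If $\gamma<1$ we take $\eta^*=0$ and $B=1/(1-\gamma)$. If $\gamma=1$ we assume there is a solution with $\|Q^*\|_\infty\le B$ for a known $B\ge1$; then $\eta^*\in[0,1]$ is the optimal average cost. In both cases $\|Q^*\|_\infty\le B$. The run length $N\ge B$ is known. The letter $C$ denotes absolute constants, and subscripts indicate any further dependence.

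\wham{Regret.} With $\Delta^*(z)=Q^*(z)-\uQ^*(x)\ge0$, define
\[
R_N=\sum_{k=0}^{N-1}\Delta^*(Z(k)).
\]
For $\gamma=1$, equation \eqref{e:bell} shows that $\E[R_N]$ is within $2B$ of $\E\sum_{k<N}[c(Z(k))-\eta^*]$. For $\gamma<1$, the expected discounted cost from time $k$ exceeds the optimum by $\E\sum_{l\ge0}\gamma^l\Delta^*(Z(k+l))$. The sum of these excesses over $k<N$ is at most $B\,\E[R_N]+B^3$.

\subsection{Reflection}

A \textit{pair} is an element $F=(Q^F,\eta^F)$ of $\R^{\mathsf Z}\times\R$, with the convention $\eta^F=0$ when $\gamma<1$. Let $F^*=(Q^*,\eta^*)$. The temporal difference and the \textit{index} of a pair are
\begin{align*}
\TD_{k+1}(F)&=c(Z(k))-\eta^F-Q^F(Z(k))+\gamma\uQ^F(X(k+1)),\\
I^F(x)&=\eta^F+(1-\gamma)\uQ^F(x).
\end{align*}
The index is the cost per unit time that $F$ predicts from state $x$. Both quantities are concave in $F$. So is $\sum_k\zeta_k\TD_{k+1}(F)$ for any weights $\zeta_k\ge0$, and lower bounds on such sums are the constraints of CvxQ.

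Let $\cV$ be a finite set of pairs. A pair $s$ is a \textit{probe for $F$ in $\cV$} if
\begin{equation}
F\in\cV\qquad\text{and}\qquad 2F-s\in\conv\cV.
\label{e:probe}
\end{equation}

\begin{lemma}
\label{t:reflect}
If \eqref{e:probe} holds and $\varphi$ is concave, then $\varphi(s)\le2\varphi(F)-\min_{\cV}\varphi$.
\end{lemma}

\begin{proof}
Concavity gives both $2\varphi(F)\ge\varphi(s)+\varphi(2F-s)$ and $\varphi(2F-s)\ge\min_{\cV}\varphi$.
\end{proof}

\subsection{The number of probes}

A list of pairs \textit{covers} $\cV$ if it contains a probe for each $F$ in $\cV$. Equivalently, $\cV$ is covered by the sets $\frac12(s+\conv\cV)$, with $s$ in the list. A cover may cease to be one when points are deleted, because the hull shrinks.

We say that $\cV_0$ has a \textit{covering rule of size $M$} if there is a procedure with the following property. It is shown any decreasing sequence of nonempty subsets of $\cV_0$, one at a time. After each, it appends pairs to a list so that the list covers the current subset. The length of the list never exceeds $M$.

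\begin{theorem}
\label{t:cover}
Let $d,q,L$ be positive integers and $\Xi\subset L^{-1}\mathbb Z^d\cap[-1,1]^d$. Suppose that each coordinate of the pair $F^\xi$ is a polynomial in $\xi$ of total degree at most $q$. Then $\{F^\xi:\xi\in\Xi\}$ has a covering rule of size $(2qd)^{Cd}\log(eL)$.
\end{theorem}

The hull can have dimension $\binom{q+d}{d}-1$, and the general bounds for covering by smaller copies are exponential in the dimension \cite{rogzon}. For fixed $d$, the bound in the theorem is polynomial in $q$. It holds for arbitrary subsets, which is essential because the shape of the surviving set is dictated by the unknown dynamics.

\wham{Main concepts of the proof.}
Evaluation of polynomials at a point $\xi$ can be written as integration against a signed density, with respect to an optimal design on the surviving points. Using polynomials of moderately higher degree, we split the points into few cells, so that within each cell this density is close to a single square $f^2$. A second split gives the errors a common envelope. The densities in a cell then have a common minorant of mass one half, and twice this minorant defines the probe. The probe remains valid until the determinant of the design has dropped by a definite factor, which can happen only a limited number of times. The full proof is in the Appendix.

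\section{Algorithm}
\label{s:alg}

The inputs are a finite set $\cV_0$ of candidate pairs with a covering rule, a tolerance $\eps\ge0$, and $\delta\in(0,1)$. Time is divided into blocks of length $\tau=\lfloor B\rfloor$. Write $x_j=X(j\tau)$, $\iota=\log(3N^2/\delta)$, and
\[
Y_j(F)=\sum_{l=0}^{\tau-1}\gamma^l\TD_{j\tau+l+1}(F),\qquad
\rho(n)=20B\bigl(\sqrt{n\iota}+\iota\bigr)+3\eps\tau n .
\]
For each entry $s$ of the list, let $n^s$ be the number of completed blocks in which it has been used, and $S^s(F)$ the sum of $Y_j(F)$ over those blocks. An entry is \textit{active} if it is a probe for at least one $F$ in the current set $\cV$.

\wham{Reflected CvxQ} Start with $\cV=\cV_0$ and an empty list. For $j=0,1,\dots$:
\begin{enumerate}
\item Apply the covering rule, so that the list covers $\cV$.
\item Let $s_j$ minimize $I^s(x_j)$ over the active entries, with ties resolved by position in the list.
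\item Follow a policy that is greedy for $Q^{s_j}$ during block $j$.
\item Delete from $\cV$ each $F$ for which $|S^{s_j}(F)|>\rho(n^{s_j})$.
\end{enumerate}
If $\cV$ becomes empty, the remaining inputs are arbitrary.

The inequalities $S^s(F)\ge-\rho(n^s)$ are CvxQ constraints with slack. The eligibility vector has one component for each probe, equal to $\zeta^s_{j\tau+l}=\gamma^l\ind\{s_j=s\}$.

\begin{proposition}
\label{t:regret}
Suppose that $\cV_0$ has a covering rule of size $M$, and that $\|Q^F\|_\infty\le\bar B$ and $\eta^F\in[0,1]$ for all $F\in\cV_0$, where $\bar B\ge B$. Suppose that some $F^\circ\in\cV_0$ satisfies $\|F^\circ-F^*\|_\infty\le\eps$. Then, with probability at least $1-\delta$,
\begin{equation}
R_N\le C\bigl(\sqrt{MBN\iota}+M\bar B\iota+\eps N\bigr).
\label{e:regret}
\end{equation}
\end{proposition}

The proof uses the following telescoping identity, in which $\Delta^F(z)=Q^F(z)-\uQ^F(x)$:
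\begin{equation}
\sum_{k=a}^{b-1}\gamma^{k-a}\TD_{k+1}(F)
=\sum_{k=a}^{b-1}\gamma^{k-a}\bigl[c(Z(k))-\eta^F-\Delta^F(Z(k))\bigr]
+\gamma^{b-a}\uQ^F(X(b))-\uQ^F(X(a)).
\label{e:tele}
\end{equation}
It also uses the fact that the noise in an entire block is only of order $B$. This is proved in the Appendix.

\begin{lemma}
\label{t:noise}
For any adapted input and $|t|\le1/(6B)$,
$\ \E[\exp(tY_j(F^*))\mid\cF_{j\tau}]\le\exp(100B^2t^2)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{t:regret}]
Since $\Delta^*\ge0$, we may run the algorithm for $J=\lceil N/\tau\rceil$ complete blocks. Note that $J\le N$, $J\tau\le2N$ and $J\le4N/B$.

\smallskip\noindent\textit{Step 1: $F^\circ$ survives.}
Let $\chi_j\in\{0,1\}$ be $\cF_{j\tau}$-measurable, with $\sum_j\chi_j\le n$. Take $t=\min\{1/(6B),\sqrt{\iota/n}/(10B)\}$, so that $100B^2t^2n\le\iota$. By Lemma~\ref{t:noise} and Markov's inequality, for either sign, with probability at least $1-e^{-\iota}$,
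\[
\pm\sum_j\chi_jY_j(F^*)\le2\iota/t\le20B(\sqrt{n\iota}+\iota).
\]
Number the probes in order of first use. Apply this bound with both signs to the first $n$ blocks that use probe $i$, for all $i,n\le J$. Apply it also with the minus sign to all $J$ blocks. These are at most $3N^2$ events, so they all hold with probability at least $1-\delta$. We work on this event. Since $|\TD_{k+1}(F^\circ)-\TD_{k+1}(F^*)|\le3\eps$, the candidate $F^\circ$ is never deleted.

\smallskip\noindent\textit{Step 2: optimism.}
Let $F$ minimize $I^F(x_j)$ over the current $\cV$, and let $s$ be a probe for $F$ in the list. Lemma~\ref{t:reflect} gives $I^s(x_j)\le I^F(x_j)$. Hence
\begin{equation}
I^{s_j}(x_j)\le I^{F^\circ}(x_j)\le I^{F^*}(x_j)+\eps.
\label{e:opt}
\end{equation}

\smallskip\noindent\textit{Step 3: temporal differences of the probes.}
By \eqref{e:probe}, an active entry $s$ satisfies $\|Q^s\|_\infty\le3\bar B$ and $\eta^s\ge-1$. Consider the start of the last block in which $s$ is used. At this time $s$ is active and $|S^s|\le\rho(n^s)$ on $\cV$, so Lemma~\ref{t:reflect} gives $S^s(s)\le3\rho(n^s)$. By \eqref{e:tele}, the last block adds at most $2\tau+6\bar B\le8\bar B$. Summing over the probes and applying Cauchy--Schwarz,
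\begin{equation}
\sum_{j<J}Y_j(s_j)\le60B\bigl(\sqrt{MJ\iota}+M\iota\bigr)+9\eps\tau J+8M\bar B.
\label{e:self}
\end{equation}

\smallskip\noindent\textit{Step 4: summation.}
Put $G_j=\sum_{l<\tau}\gamma^l\Delta^*(Z(j\tau+l))$, $\Gamma=\sum_{l<\tau}\gamma^l$, and $e_j=\uQ^*-\uQ^{s_j}$. During block $j$ we have $\Delta^{s_j}(Z(k))=0$. Subtract \eqref{e:tele} for $F^*$ from \eqref{e:tele} for $s_j$, and use $1-\gamma^\tau=(1-\gamma)\Gamma$, to obtain
\begin{equation}
G_j=Y_j(s_j)-Y_j(F^*)+\Gamma\bigl[I^{s_j}(x_j)-I^{F^*}(x_j)\bigr]+\gamma^\tau\bigl[e_j(x_{j+1})-e_j(x_j)\bigr].
\label{e:decomp}
\end{equation}
For the last term, $\|e_j\|_\infty\le4\bar B$ gives
\[
\sum_{j<J}\bigl[e_j(x_{j+1})-e_j(x_j)\bigr]\le8\bar B+\sum_{j=1}^{J-1}\bigl[\uQ^{s_j}(x_j)-\uQ^{s_{j-1}}(x_j)\bigr].
\]
A summand on the right is non-positive if blocks $j-1$ and $j$ have the same active set. For $\gamma<1$ this is by the choice of $s_j$. For $\gamma=1$ the index does not depend on the state, so $s_j=s_{j-1}$. Because $\cV$ decreases, an inactive entry never becomes active again. The active set therefore changes at most $2M$ times, and each change contributes at most $6\bar B$. The right side is at most $20M\bar B$.

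Finally, $\gamma^{\tau-1}\ge1/e$, so $R_N\le e\sum_jG_j$. Summing \eqref{e:decomp} and using Step 1, \eqref{e:opt} and \eqref{e:self} gives \eqref{e:regret}.
\end{proof}

\section{Rates for the Regret}
\label{s:rates}

We begin with unions of polynomial families, from which the other cases follow by approximation.

\begin{theorem}
\label{t:poly}
For $1\le a\le K$ and $z\in\mathsf Z$, let $Q^{a,\theta}(z)$ be a polynomial in $\theta$ of total degree at most $q$, bounded in magnitude by $\bar B$ on $[-1,1]^d$, where $q\ge1$ and $\bar B\ge B$. Given these polynomials and $\eps\ge0$, there is an algorithm with the following property. For every MDP such that $\min_{a,\theta}\|Q^{a,\theta}-Q^*\|_\infty\le\eps$, the bound \eqref{e:regret} holds with probability at least $1-\delta$, with
\[
M=K(2qd)^{Cd}\log(e\bar BN).
\]
\end{theorem}

\begin{proof}
Let $L=\lceil dq^2\bar BN\rceil$. Let $\cV_0$ consist of the pairs $(Q^{a,\theta},\eta)$ for which $\theta\in[-1,1]^d$ and $\eta\in[0,1]$ have coordinates in $L^{-1}\mathbb Z$, with $\eta=0$ if $\gamma<1$. By Markov's inequality for polynomials, the partial derivatives of $Q^{a,\theta}(z)$ are bounded by $q^2\bar B$. Hence some candidate is within $\eps+1/N$ of $F^*$.

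For each $a$, apply Theorem~\ref{t:cover} in dimension $d+1$, with $\xi=(\theta,\eta)$. A probe for $F$ in a subset of $\cV$ is also a probe for $F$ in $\cV$. Running the $K$ rules side by side, each on the survivors of its own family, thus gives a covering rule for $\cV_0$ of the stated size. Apply Proposition~\ref{t:regret} with tolerance $\eps+1/N$.
\end{proof}

Now consider a family $\{Q^\theta:\theta\in[-1,1]^d\}$, and fix $\Lambda\ge2$. The following conditions are imposed on $\theta\mapsto Q^\theta(z)$ for every $z$. Neither restricts the dependence on $z$.

\wham{Analytic families.} For some $\varrho\in(0,1]$, the function extends holomorphically to the points of $\mathbb C^d$ at sup-norm distance less than $\varrho$ from $[-1,1]^d$, and is bounded there by $\Lambda B$.

\wham{H\"older families.} For some $r>0$, with $q_0=\lceil r\rceil-1$, the partial derivatives of orders $0,\dots,q_0$ are bounded by $\Lambda B$. Those of order $q_0$ are H\"older continuous with exponent $r-q_0$ and constant $\Lambda B$.

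\smallskip
For fixed values of the constants, define the minimax regret
\[
\mathfrak R_N=\sup_{\text{family}}\ \inf_{\text{algorithm}}\ \sup_{\text{MDP}}\ \E[R_N].
\]
The algorithm may depend on the family. The inner supremum is over MDPs as in Section~\ref{s:convex} for which $Q^*$ belongs to the family.

\begin{theorem}
\label{t:minimax}
Let $\gamma\in[1/2,1]$.

\wham{\rm(i)} For analytic families and $N\ge\max\{B^2,e^{6d}\}$,
\[
\frac1{144}\Bigl(\frac{\log N}{6d}\Bigr)^{d/2}\sqrt{BN}\ \le\ \mathfrak R_N\ \le\ C_{d,\varrho,\Lambda}\,(\log N)^{Cd}\sqrt{BN}.
\]

\wham{\rm(ii)} For H\"older families and $N\ge\max\{2,B^{1+d/r}\}$, there is $c_{d,r}>0$ such that
\[
c_{d,r}\,(BN)^{\frac{r+d}{2r+d}}\ \le\ \mathfrak R_N\ \le\ C_{d,r,\Lambda}\,(BN)^{\frac{r+d}{2r+d}}(\log N)^2 .
\]
The upper bounds hold for all $\gamma\in(0,1]$. If $Q^*$ is only known to be within $\eps_0$ of the family in the sup norm, they hold with the additional term $C\eps_0N$.
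\end{theorem}

\begin{proof}[Proof of the upper bounds]
Take $\delta=1/(2BN)$. Since $R_N\le2BN$, the failure event adds at most $1$ to the expectation. Also $\iota\le C\log N$.

(i) Divide $[-1,1]^d$ into $K=\lceil2/\varrho\rceil^d$ congruent cubes. A point in the cube with center $\theta_a$ has the form $\theta_a+h$ with $\|h\|_\infty\le\varrho/2$. The function $t\mapsto Q^{\theta_a+th}(z)$ is holomorphic and bounded by $\Lambda B$ for $|t|<2$. By Cauchy's estimate, the Taylor polynomial of total degree $q$ at $\theta_a$ has error at most $\Lambda B2^{-q}$ on the cube.

Take $q=\lceil\log_2(\Lambda BN)\rceil$ and rescale each cube to $[-1,1]^d$. Theorem~\ref{t:poly} applies with $\bar B=2\Lambda B$, $\eps=\eps_0+1/N$ and $M\le C_{d,\varrho,\Lambda}(\log N)^{Cd}$. The claim follows since $B\le\sqrt{BN}$.

(ii) Let $n=\lceil(BN)^{1/(2r+d)}\rceil$ and $T=(BN)^{(r+d)/(2r+d)}$. The condition on $N$ gives $T\le N$, and
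\begin{equation}
T\le\sqrt{n^dBN}\le2^{d/2}T,\qquad BNn^{-r}\le T,\qquad n^dB\le2^dT^2/N\le2^dT.
\label{e:T}
\end{equation}
Use Taylor polynomials of degree $q_0$ on $K=n^d$ congruent cubes. Theorem~\ref{t:poly} applies with $q=\max\{q_0,1\}$, $\bar B=C_{d,r}\Lambda B$ and $\eps=\eps_0+C_{d,r}\Lambda Bn^{-r}$. It gives $M\le C_{d,r,\Lambda}\,n^d\log N$, and \eqref{e:T} bounds each term of \eqref{e:regret}.
\end{proof}

The lower bounds are proved in the Appendix by embedding the following MDPs in a smooth family.

\begin{lemma}
\label{t:two}
Let $\gamma\in[1/2,1]$, let $A\ge2$ be an integer, and let $0<\alpha\le\min\{\frac14,\frac1{12}\sqrt{AB/N}\}$. There are $A$ MDPs with $\mathsf X=\{0,1\}$ and $\mathsf U=\{1,\dots,A\}$, such that in model $a$,
\[
Q^*(x,u)=Q_0(x)-\beta\alpha\ind\{u=a\}.
\]
Here $Q_0$ and $\beta\in[1/3,1]$ do not depend on $a$, $\|Q_0\|_\infty\le B$, and $\beta=1$ if $\gamma=1$. Every algorithm has $\E[R_N]\ge\alpha N/12$ in at least one of these models.
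\end{lemma}

Thus, up to logarithmic factors, the worst case over all MDPs is already attained with two states.

\section{Application to Neural Networks}
\label{s:nn}

\wham{Analytic activations.}
Fix a feedforward architecture of any depth, with $d$ weights ranging over a box. Suppose that its inputs $\psi(z)$ lie in a fixed compact set, and that its activations are real analytic on $\R$. Examples are tanh, the logistic function, softplus and GELU.

The output is jointly real analytic in the weights and the input. By compactness it has a bounded holomorphic extension to a complex neighborhood of the product of the box and the input set. After rescaling the box, the family is therefore analytic, with $\varrho$ and a bound that do not depend on the MDP. If the network can represent $Q^*$, Theorem~\ref{t:minimax} gives regret $\sqrt N(\log N)^{O(d)}$. No identifiability of the weights is needed.

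The same applies to linear classes with adjustable basis functions. In the inventory example of \cite{lumey}, two rates in the exponential basis functions are fixed in advance, and eight linear weights are learned. On a finite truncation of the model, allowing the rates to vary over a compact subinterval of $(0,\infty)$ gives an analytic family with ten parameters. The regret is then $\sqrt N$ times a power of $\log N$, plus $C\eps_0N$. Here $\eps_0$ is any known bound on the approximation error for the \textit{best} choice of rates.

\wham{ReLU activations.}
The conclusion fails for a single ReLU unit, by the packing argument used for bandits in \cite{don}. Take $\gamma=B=1$ and $d\ge2$. For small $\alpha$ there are $A\ge c_d\,\alpha^{-(d-1)/2}$ unit vectors $\psi_u\in\R^d$ with pairwise inner products at most $1-\alpha$. The family
\[
Q^\theta(x,u)=Q_0(x)-\max\{0,\ \theta^\intercal\psi_u-1+\alpha\}
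\]
realizes model $a$ of Lemma~\ref{t:two} at $\theta=\psi_a$. The lemma applies when $\alpha$ is a small multiple of $N^{-2/(d+3)}$, and gives regret of order at least $N^{(d+1)/(d+3)}$. The choice of activation therefore changes the exponent of $N$.

\section{Conclusions}

The convexity of the CvxQ constraints is useful even when the function class is not convex. Combined with training from outside the convex hull of the class, it turns realizability into regret bounds with optimal exponents of both $N$ and $B$.

Three questions remain open. The exact power of $\log N$ for analytic families is not determined here. The algorithm needs an upper bound on the approximation error, and it would be useful to remove this requirement. Finally, the candidate set has size $N^{O(d)}$, and it is not known whether the probes can be found without enumerating it.

\appendix
\section{Technical Proofs}

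\subsection{The covering theorem}

Fix the constants
\[
\lambda=1.05,\qquad m=\lceil600\,d\log(2qd)\rceil,\qquad D=\binom{2qm^2+d}{d}.
\]
With $\ell=\log(2qd)\ge\log2$ we have $m\le1200d\ell$, and hence
\[
\log(3qm^2)\le4\ell+2\log1200\le600\,\ell\log\lambda .
\]
Since $D\le(3qm^2)^d$, this gives
\begin{equation}
qm\le D\le\lambda^m\le(2qd)^{Cd}.
\label{e:D}
\end{equation}

Let $V\subset\R^d$ be finite and nonempty. Let $\cP_j=\cP_j(V)$ be the space of functions on $V$ that are restrictions of polynomials of total degree at most $qj$. Then $\cP_0$ consists of the constants, $\cP_i\cP_j\subset\cP_{i+j}$, and $\dim\cP_j\le D$ for $j\le2m^2$.

The \textit{design} of $V$ is a pmf $\sigma$ on $V$ that maximizes the determinant of the Gram matrix of a basis of $\cP_{2m}$. The maximum is positive, and the set of maximizers does not depend on the basis. Write $\sigma(g)=\sum_\xi\sigma(\xi)g(\xi)$. Then $\langle g,h\rangle=\sigma(gh)$ is an inner product on $\cP_{2m}$, with norm $\|\cdot\|$. The Kiefer--Wolfowitz theorem \cite{kw} states that any orthonormal basis $\phi_1,\dots,\phi_n$ of this space satisfies
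\begin{equation}
\sum_{i=1}^n\phi_i(\xi)^2\le n,\qquad\xi\in V.
\label{e:KW}
\end{equation}
In particular, $\max_V|g|\le\sqrt D\,\|g\|$ for $g\in\cP_{2m}$.

\begin{lemma}
\label{t:split}
The set $V$ can be partitioned into at most $mD$ cells with the following property. For each cell there is $f\in\cP_m$ with $\|f\|=1$, and for each $\xi$ in the cell there is $h_\xi\in\cP_m$ with $\|h_\xi\|\le\lambda$, such that
\[
p(\xi)=\sigma(pfh_\xi)\qquad\text{for all }p\in\cP_1.
\]
\end{lemma}

\begin{proof}
For $j\le m$, let $k_{j,\xi}\in\cP_j$ be the reproducing kernel, defined by $\langle g,k_{j,\xi}\rangle=g(\xi)$ for $g\in\cP_j$. Put $\kappa_j(\xi)=\|k_{j,\xi}\|^2$. Then $\kappa_0(\xi)=1$, the sequence is non-decreasing in $j$, and $\kappa_m(\xi)\le D\le\lambda^m$. So for each $\xi$ we can choose $j=j(\xi)<m$ with
\[
\kappa_{j+1}(\xi)\le\lambda\kappa_j(\xi).
\]

Fix $j$ and consider the points with $j(\xi)=j$. Put $u_\xi=k_{j,\xi}/\sqrt{\kappa_j(\xi)}$. Among these points choose a maximal set of \textit{centers}, such that $\langle u_\xi,u_\omega\rangle^2<1/\lambda$ for distinct centers $\xi,\omega$.

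There are at most $D$ centers. Otherwise, form the matrix with entries $\langle u_\xi,u_\omega\rangle^{2m}$ on $D+1$ of them. Its diagonal entries are $1$ and its other entries lie in $[0,1/D)$, so it is nonsingular. But its entries equal $u_\xi(\omega)^{2m}\kappa_j(\omega)^{-m}$, and $u_\xi^{2m}\in\cP_{2m^2}$. Its rank is therefore at most $D$, a contradiction.

By maximality, each point $\xi$ can be assigned to a center $\omega$ with $\langle u_\xi,u_\omega\rangle^2\ge1/\lambda$. This defines the cells. For the cell of $\omega$ take $f=u_\omega$. For $\xi$ in this cell,
\[
f(\xi)^2=\kappa_j(\xi)\langle u_\xi,u_\omega\rangle^2\ge\kappa_j(\xi)/\lambda.
\]
Set $h_\xi=k_{j+1,\xi}/f(\xi)$. Then $\|h_\xi\|^2\le\lambda^2$. For $p\in\cP_1$ we have $pf\in\cP_{j+1}$, and so $\langle pf,h_\xi\rangle=p(\xi)$.
\end{proof}

Applying the lemma twice gives a common minorant for the densities in a cell.

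\begin{lemma}
\label{t:minor}
The set $V$ can be partitioned into at most $(mD)^2$ cells with the following property. For each cell there is $b\in\cP_{2m}$, and for each $\xi$ in the cell there is $w_\xi\in\cP_{2m}$, such that $\sigma(b)=\sigma(w_\xi)=1$, $\ w_\xi\ge1/4$ on $V$, and
\begin{equation}
2p(\xi)=\sigma(bp)+\sigma(w_\xi p)\qquad\text{for all }p\in\cP_1.
\label{e:minor}
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be a cell from Lemma~\ref{t:split}, with functions $f$ and $h_\omega$, $\omega\in W$. Taking $p=1$ gives $\langle f,h_\omega\rangle=1$. Hence $r_\omega=h_\omega-f$ satisfies $\|r_\omega\|^2\le\lambda^2-1$.

Apply Lemma~\ref{t:split} to the set $W$, with its own design $\tilde\sigma$. Let $W'$ be one of the resulting cells, with functions $\tilde f$ and $\tilde h_\xi$ on $W$. For $\xi\in W'$ and $p\in\cP_1(V)$,
\[
p(\xi)=\sum_{\omega\in W}\tilde\sigma(\omega)\tilde f(\omega)\tilde h_\xi(\omega)\,p(\omega).
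\]
The coefficients of $p(\omega)$ sum to one, as is seen by taking $p=1$. Substituting $p(\omega)=\sigma(pf(f+r_\omega))$ gives
\[
p(\xi)=\sigma\bigl(pf(f+v_\xi)\bigr),\qquad
v_\xi=\sum_{\omega\in W}\tilde\sigma(\omega)\tilde f(\omega)\tilde h_\xi(\omega)\,r_\omega\ \in\cP_m(V).
\]
By Cauchy--Schwarz in $\omega$, at every point of $V$,
\[
v_\xi^2\le H:=\lambda^2\sum_{\omega\in W}\tilde\sigma(\omega)\tilde f(\omega)^2\,r_\omega^2 .
\]
The function $H\in\cP_{2m}(V)$ is the same for all $\xi\in W'$, and $\sigma(H)\le\lambda^2(\lambda^2-1)<1/8$. Put $c_0=\frac14-\sigma(H)>\frac18$, and define
\begin{align*}
b&=\tfrac32f^2-2H-2c_0,\\
w_\xi&=2f(f+v_\xi)-b=2\bigl(\tfrac12f+v_\xi\bigr)^2+2(H-v_\xi^2)+2c_0 .
\end{align*}
Then $\sigma(b)=1$, $w_\xi\ge1/4$, and \eqref{e:minor} holds. Taking $p=1$ in \eqref{e:minor} gives $\sigma(w_\xi)=1$. The sets $W'$ form the required partition.
\end{proof}

Next we show that $w_\xi\sigma$ can be replaced by a pmf on any subset of $V$ that supports a nearly optimal design.

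\begin{lemma}
\label{t:stable}
Let $\sigma'$ be a pmf on $V'\subset V$. Define the operator $\mathsf G$ on $\cP_{2m}(V)$ by $\langle\mathsf Gg,h\rangle=\sigma'(gh)$, and suppose that $\log\det\mathsf G\ge-1/(144D^2)$. If $w\in\cP_{2m}$ satisfies $w\ge1/4$ and $\sigma(w)=1$, then there is a pmf $\nu$ on $V'$ with $\nu(p)=\sigma(wp)$ for all $p\in\cP_1$.
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_n>0$ be the eigenvalues of $\mathsf G$. Integrating \eqref{e:KW} against $\sigma'$ gives $\sum_it_i\le n$. Since $\log t\le2(\sqrt t-1)$,
\[
\sum_i(\sqrt{t_i}-1)^2\le\sum_i(t_i-1-\log t_i)\le\frac1{144D^2}.
\]
Thus $|\sqrt{t_i}-1|\le1/(12D)$, which implies $|1/t_i-1|\le1/(4D)$.

Because $w\ge0$ and $\sigma(w)=1$, we have $\|w\|^2\le\max_Vw\le\sqrt D\|w\|$. Hence $\|w\|\le\sqrt D$, and $w'=\mathsf G^{-1}w$ satisfies
\[
\max_V|w'-w|\le\sqrt D\,\|w'-w\|\le1/4 .
\]
So $w'\ge0$. The measure $\nu=w'\sigma'$ satisfies $\nu(p)=\langle\mathsf Gw',p\rangle=\sigma(wp)$, and in particular has mass one.
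\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
Identify each subset $\cV$ with its preimage $V\subset\Xi$. Whenever the list fails to cover the current set, including at the start, apply Lemma~\ref{t:minor} to $V$. For each cell, append the pair
\[
s=\sum_{\omega\in V}\sigma(\omega)b(\omega)F^\omega.
\]
Call this a \textit{rebuild}. Each coordinate of $F^\xi$ lies in $\cP_1$, so \eqref{e:minor} gives, for $\xi$ in the cell,
\[
2F^\xi-s=\sum_{\omega\in V}\sigma(\omega)w_\xi(\omega)F^\omega\in\conv\cV .
\]
The list now covers $\cV$. It remains to count the rebuilds.

Suppose that consecutive rebuilds occur at $V\supset V'$. Then every pmf $\sigma'$ on $V'$ has
\begin{equation}
\log\det\mathsf G<-1/(144D^2).
\label{e:drop}
\end{equation}
Otherwise Lemma~\ref{t:stable} would place every $2F^\xi-s$ in the hull of $\{F^\omega:\omega\in V'\}$, and the list would still be a cover.

The dimension $n=\dim\cP_{2m}(V)$ is non-increasing and lies between $1$ and $D$. Consider a run of rebuilds with the same $n$. Choose $n$ monomials in $L\xi$, of degree at most $2qm$, that form a basis on the last set of the run. They form a basis on the earlier sets of the run as well. Let $\Psi(V)$ be the maximal Gram determinant in this basis over pmfs on $V$.

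The monomials take integer values of magnitude at most $L^{2qm}$. Therefore
\[
n^{-n}\le\Psi(V)\le L^{4qmn}.
\]
The upper bound is Hadamard's inequality. For the lower bound, use the uniform pmf on $n$ points at which the integer evaluation matrix is nonsingular.

Since $\det\mathsf G$ is the ratio of the Gram determinants of $\sigma'$ and $\sigma$, inequality \eqref{e:drop} shows that $\log\Psi$ falls by more than $1/(144D^2)$ between consecutive rebuilds. By \eqref{e:D}, the run has length at most
\[
1+144D^3(\log D+4qm\log L)\le600D^4\log(eL).
\]
There are at most $D$ runs, and each rebuild appends at most $(mD)^2\le D^4$ pairs. The list never has more than $600D^9\log(eL)$ entries, and \eqref{e:D} completes the proof.
\end{proof}

\subsection{Block noise}

\begin{proof}[Proof of Lemma~\ref{t:noise}]
Take $j=0$ and condition on $\cF_0$ throughout. Put $Y=Y_0(F^*)$, $g_k=\gamma^k\Delta^*(Z(k))\ge0$ and $G=\sum_{k<\tau}g_k$. By \eqref{e:tele}, for $0\le a<\tau$,
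\[
\Bigl|\sum_{k=a}^{\tau-1}\gamma^k\TD_{k+1}(F^*)+\sum_{k=a}^{\tau-1}g_k\Bigr|\le\tau+2B\le3B.
\]
By \eqref{e:bell}, the first sum has zero mean given $\cF_a$. It follows that $\E[Y]=0$, $|Y|\le G+3B$, and $\E[\sum_{k=a}^{\tau-1}g_k\mid\cF_a]\le3B$.

We now use Khas'minskii's argument. For each integer $p\ge1$,
\[
G^p\le p!\sum_{k_1\le\dots\le k_p}g_{k_1}\cdots g_{k_p}.
\]
Conditioning successively, starting from the last index, gives $\E[G^p]\le p!\,(3B)^p$. Thus $\E[e^{G/(6B)}]\le2$ and $\E[e^{|Y|/(6B)}]\le2\sqrt e<3.3$. For $|t|\le1/(6B)$,
\[
\E[e^{tY}]\le1+(6Bt)^2\sum_{p\ge2}\frac{\E|Y/(6B)|^p}{p!}\le1+100B^2t^2.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma~\ref{t:two}]
Let $p=1/B$, $X(0)=0$ and $c(x,u)=x$. In model $a$, set
\[
P_u(x,1)=(1-p)x+p\bigl(\tfrac12-\alpha\ind\{u=a\}\bigr).
\]
Put $g=1/(1-\gamma(1-p))$ and $\beta=\gamma gp$. Then $\beta=\gamma/(1+\gamma)$ if $\gamma<1$, and $\beta=1$ if $\gamma=1$. Substitution shows that
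\[
Q^*(x,u)=gx+v+\beta\alpha\ind\{u\ne a\}
\]
solves \eqref{e:bell} provided $(1-\gamma)v+\eta^*=\beta(\frac12-\alpha)$. For $\gamma<1$ this determines $v$. For $\gamma=1$ it determines $\eta^*$, and we take $v=-B/2$. In both cases $\|Q^*\|_\infty\le B$, and $Q^*$ has the stated form.

Let $N_a$ be the number of uses of input $a$ before time $N$. In model $a$ we have $R_N=\beta\alpha(N-N_a)$. Let $\E_0$ refer to the model with $\alpha=0$, in which the state changes with probability $p/2$ at each step. In model $a$ this probability is $p(\frac12\pm\alpha)$ under input $a$, and is unchanged under other inputs.

The relative entropy between Bernoulli laws with means $y,y'$ is at most $(y-y')^2/(y'(1-y'))$, which here is at most $16p\alpha^2$. The chain rule and Pinsker's inequality give
\[
\E_a[N_a]\le\E_0[N_a]+N\sqrt{8p\alpha^2\E_0[N_a]}.
\]
Since $\sum_aN_a=N$, the average of the right side over $a$ is at most
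\[
N/A+N\sqrt{8\alpha^2N/(AB)}\le3N/4.
\]
So for some $a$, $\E_a[R_N]\ge\beta\alpha N/4\ge\alpha N/12$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:minimax}]
Suppose that points $\theta_a\in[-1,1]^d$ and functions $\ell_u$ satisfy $\ell_u(\theta_a)=\ind\{u=a\}$. Then the family
\[
Q^\theta(x,u)=Q_0(x)-\beta\alpha\,\ell_u(\theta)
\]
realizes every model in Lemma~\ref{t:two}. It is analytic or H\"older with $\Lambda=2$, provided the functions $\alpha\ell_u$ satisfy the corresponding bounds with constant $B$.

(i) Let $n=\lfloor\log N/(6d)\rfloor\ge1$, and take $n+1$ equally spaced nodes from $-1$ to $1$. On the complex disc of radius $2$, the $i$th Lagrange polynomial is bounded by
\[
\frac{(3n/2)^n}{i!\,(n-i)!}\le\frac{(3n)^n}{n!}\le9^n.
\]
Let $\theta_a$ range over the product grid, and let $\ell_u$ be the corresponding products of Lagrange polynomials. Then $A=(n+1)^d$ satisfies
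\[
\bigl(\log N/(6d)\bigr)^d\le A\le2^{nd}\le\sqrt N\le N/B.
\]
Hence $\alpha=\frac1{12}\sqrt{AB/N}$ is admissible in Lemma~\ref{t:two}. Since $162^{nd}\le N$, on the required complex neighborhood we have $|\alpha\ell_u|\le\sqrt{162^{nd}B/N}\le B$. The lemma gives regret at least $\sqrt{ABN}/144$.

(ii) Let $n\ge2$ and $T$ be as in \eqref{e:T}. Let $\theta_a$ be the centers of $A=n^d$ congruent cubes that partition $[-1,1]^d$. Put $\ell_u(\theta)=\varphi(n(\theta-\theta_u))$, where $\varphi$ is a fixed smooth function supported in $(-1,1)^d$ with $\varphi(0)=1$. The functions $\ell_u$ satisfy the H\"older bounds with constant $C_{d,r}n^r$.

Take $\alpha=c\sqrt{AB/N}$. By \eqref{e:T} and the definition of $n$, we have $\alpha\le2^{d/2}c$ and $\alpha n^r\le2^{r+d/2}cB$. For a sufficiently small $c>0$, depending only on $d$ and $r$, the value $\alpha$ is admissible and the family is H\"older with $\Lambda=2$. Lemma~\ref{t:two} gives regret at least $c\sqrt{n^dBN}/12\ge cT/12$.
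\end{proof}

\end{document}
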